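# Sharp Multiplicative Bounds for Truncated Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the maximum *a posteriori* labeling of a random field with truncated convex pairwise potentials can be approximated in polynomial time, and answer the question up to a universal additive constant. Normalize the potential ρ so that ρ(1) = 1, and let λ be the maximum of ρ(x)/x. We give a rounding scheme for the standard linear programming (LP) relaxation whose multiplicative bound is λ + 9 for every such model. Conversely, the relaxation has integrality gap at least λ, and any bound below λ is NP-hard under the Unique Games Conjecture. For the truncated quadratic with truncation factor M, we obtain a bound arbitrarily close to √M + 4 using only *st*-MINCUT. We also show that with h labels the optimal bound is h√M/(h + M), up to lower order terms. Finally, we prove that the truncated linear metric is strictly harder than the Potts model: its lower bound rises from 2 to 12/5 for every integer M ≥ 2, and to 1 + √2 as M grows.

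**Keywords:** truncated convex models, multiplicative bounds, randomized rounding, range moves, hardness of approximation

## 1. Introduction

Many problems in low-level vision are posed as energy minimization in a pairwise random field with ordered labels. The unary potentials come from the data and can be arbitrary. The pairwise potentials are often convex for small label differences, which favors smooth surfaces, and constant for large ones, which permits discontinuities. Maximum *a posteriori* (MAP) estimation in these truncated convex models is NP-hard, so algorithms are compared by their multiplicative bounds.

Kumar, Veksler and Torr (2011) showed that *st*-MINCUT based moves match the bounds known for LP rounding: 2 + √2 for the truncated linear metric and O(√M) for the truncated quadratic. They also showed that a local minimum over all *smooth* labelings is within a factor 2 of the optimum in every truncated convex model, although that neighborhood is too large to search. This leaves open whether the known bounds reflect the difficulty of the problem or only the limits of the known algorithms.

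We show that the difficulty of a model ρ, normalized so that ρ(1) = 1, is determined by the slope of its steepest chord through the origin,

$$\lambda=\max_{x\in\{1,2,\dots\}}\rho(x)/x .$$

Our main result (Theorems 1 and 2) is that the best multiplicative bound α attainable in polynomial time satisfies

$$\lambda\le\alpha\le\lambda+9 .$$

The upper bound comes from a new scheme, Centered Rounding. The lower bound assumes the Unique Games Conjecture. It implies that no tractable relaxation, however tight, improves the worst case by more than an additive 9. Both inequalities hold unconditionally for the integrality gap of the LP.

We then examine the two standard models. For the truncated quadratic, a variant of Range Expansion that we call Chord Expansion attains the optimal leading term without solving an LP (Theorem 3). We also determine how that term depends on the number of labels (Theorem 4). For the truncated linear metric, where λ = 1, a separate construction rules out the factor 2 (Theorem 5). The exact constant for that metric remains open.

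The paper is theoretical, and the longer proofs are given in the Appendix.

## 2. Related Work

Chekuri et al. (2005) extended the rounding scheme of Kleinberg and Tardos (2002) from single labels to intervals of labels. These two papers give the following bounds relative to the LP relaxation:

- 2 for the Potts model;
- 2 + √2 for the truncated linear metric;
- O(√M) for the truncated quadratic.

Centered Rounding keeps their random intervals and changes the point from which quantiles are measured. Shifting a cumulative distribution by a constant is a familiar device in optimal transport on the circle (Cabrelli and Molter, 1995).

Among move making algorithms, α-expansion (Boykov et al., 2001) offers one new label per move. Gupta and Tardos (2000), Veksler (2007) and Kumar et al. (2011) offer an interval, and Kumar (2014) relates such moves to rounding schemes. Chord Expansion follows the design and averaging argument of Gupta and Tardos and of Kumar et al., with a different convex majorant and much longer intervals. Majorants of linear growth were used by Hartley and Ajanthan (2018), who continue the convex part along its tangent. The optimal leading constant requires a chord instead.

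Lower bounds are known mainly for the Potts model and for general metrics (Chuzhoy and Naor, 2007; see Li et al., 2016 for an overview). Manokaran et al. (2008) showed that integrality gaps for metric labeling yield Unique Games hardness, and Ene et al. (2013) extended this to constraint languages containing the not-equal predicate. We use their method, and include a proof because our potentials need not be metrics. Every truncated convex model contains the Potts model, which gives a lower bound of 2. We know of no larger one in the literature. Table 1 summarizes the bounds.

| Model | Earlier lower | Earlier upper | New lower | New upper |
|---|---|---|---|---|
| Any truncated convex | 2 | model dependent | λ | λ + 9 |
| Truncated quadratic | 2 | O(√M) | ⌊√M⌋ | √M + 4 |
| Truncated linear, M → ∞ | 2 | 2 + √2 | 1 + √2 | – |

Table 1: Bounds on the best multiplicative bound, with no restriction on the number of labels.

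## 3. Preliminaries

### 3.1 Random Field

A labeling f assigns to each variable a a label f(a) ∈ {0, …, h − 1}. Its energy is

$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\rho(f(a)-f(b)),$$

where θ_a ≥ 0 and w_ab ≥ 0. We write f\* for a labeling of minimum energy. In a *list instance*, each θ_a is zero on a set S_a and infinite elsewhere.

### 3.2 Truncated Convex Models

We take ρ(x) = min{d(x), M}, where d is an even convex function on the integers with d(0) = 0 < d(1). After scaling, we assume d(1) = 1 ≤ M. (A smaller M gives the Potts model, as does M = 1.) Then d(x) ≥ |x|, the function ρ is nondecreasing in |x|, and ρ(x) ≤ λ|x|.

The truncated linear metric has λ = 1. The truncated quadratic has ⌊√M⌋ ≤ λ ≤ √M. The prior of semi-global matching (Hirschmüller, 2008), which charges 1 for a unit step and M ≥ 2 for any larger step, has λ = M/2.

### 3.3 The LP Relaxation

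The relaxation chooses a distribution μ_a on labels for each variable, and a joint distribution μ_ab with marginals μ_a and μ_b for each edge. It minimizes the sum of the expected potentials. Its *integrality gap* is the supremum, over instances, of Q(f\*) divided by the LP optimum.

### 3.4 Multiplicative Bounds

An algorithm has multiplicative bound c if its output has expected energy at most cQ(f\*) on every instance. For a fixed model, α is the infimum of the bounds of polynomial-time algorithms. We define α_h in the same way for instances with h labels.

Our lower bounds on α and α_h are NP-hardness results under the Unique Games Conjecture (Khot, 2002). In writing them as inequalities we also assume NP ⊄ BPP. A proof of the conjecture has recently been announced (OpenAI, 2026). We use the conjecture only through the following Lemma.

**Lemma 1:** Suppose a list instance has minimum energy at least A and an LP solution of value at most B, where A, B > 0. Under the Unique Games Conjecture, every constant bound below A/B is NP-hard for the same model and label set, with finite unary potentials (Proof in Appendix A).

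## 4. Why the Steepest Chord?

We begin with the lower bound, since it explains the role of λ. The relaxation can pay for s unit steps where every labeling must pay for one step of length s.

**Lemma 2:** Let s and K be positive integers with Ks ≤ h − 1. There is a list instance with minimum energy at least ρ(s) and LP value at most s + M/K.

**Proof:** Place K tokens on S₀ = {0, s, …, (K − 1)s}. Move the rightmost token s places to the right, one place at a time. Then do the same with the next token, and so on. This produces sets S₀, S₁, …, S_Ks, the last of which is {s, 2s, …, Ks}. Within each set, the tokens are at least s apart. Take a cycle with unit weights on variables 0, …, Ks, and give variable i the list S_i.

Consider one token in S_i and a different token in S_{i+1}. They are at least s apart, because at least one of them did not move. So if every edge (i, i + 1) has label difference less than s, the labeling follows a single token. In that case f(Ks) = f(0) + s, and the closing edge has difference s. Every labeling therefore costs at least ρ(s).

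For the relaxation, let μ_i be uniform on S_i. Each of the Ks edges (i, i + 1) moves mass 1/K by one place. The closing edge moves mass 1/K from Ks to 0. The total cost is at most s + M/K. ∎

Choosing s with ρ(s) = λs, letting K grow and applying Lemma 1, we obtain the following.

**Theorem 1:** For every truncated convex model, the integrality gap and α are both at least λ.

## 5. The Centered Rounding Algorithm

If M < 2, the rounding scheme of Kleinberg and Tardos (2002) has bound 2M < 4. We therefore assume M ≥ 2, and set

$$q=\lfloor M/2\rfloor,\qquad L=q+1,\qquad H=h+L-1 .$$

For an integer t, let I_t = {t + 1, …, t + L} and J_t = {t + 1, …, t + q}. Exactly H of the intervals I_t contain a label, and sums over t range over these. Table 2 describes the algorithm.

> **Initialization**
> - Solve the LP relaxation. Let $F_a(x)=\sum_{i\le x}\mu_a(i)$ for every integer x.
>
> **Iteration**
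> - Choose one of the H intervals I_t uniformly, and choose τ uniformly in [−1, 1].
> - For each variable, set $G_a(x)=F_a(x)-\frac1q\sum_{y\in J_t}F_a(y)$.
> - Offer variable a the label x ∈ I_t with G_a(x − 1) < τ ≤ G_a(x), if there is one.
> - A variable keeps the first label it is offered.
>
> **Termination**
> - Stop when every variable has a label.

Table 2: Centered Rounding. Subtracting F_a(t) instead of the average gives the interval rounding of Chekuri et al. (2005).

To see the purpose of centering, view μ_ab as a flow of mass from μ_a to μ_b. Subtracting the averages displaces the offers against the *net* flow in the interval. In the direction of that flow, no new large differences are created. In the opposite direction, the total displacement is at most the flow that the LP has paid for. The slope λ is thus charged only once.

### 5.1 Properties of the Rounding

**Property 1:** Variable a receives label x with probability μ_a(x).

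Indeed, x lies in L intervals, so one iteration offers it with probability Lμ_a(x)/(2H). In particular, an iteration makes some offer to a with probability L/(2H) ≥ 1/(2h), so the expected running time is polynomial.

Now fix an edge (a, b). For given t and τ, define its *charge* to be ρ(X_a − X_b) if both variables receive offers X_a and X_b. The charge is M if exactly one receives an offer, and 0 if neither does. Let C_t be the integral of the charge over τ ∈ [−1, 1].

**Property 2:** The expected value of ρ(f(a) − f(b)) is at most $\frac1L\sum_tC_t$.

This holds because the final cost is at most the charge in the first iteration that makes an offer to a or b. The expected charge of one iteration is $\sum_tC_t/(2H)$, and an iteration makes such an offer with probability at least L/(2H).

### 5.2 Multiplicative Bounds

Let (Z_a, Z_b) have distribution μ_ab. Call this pair *near* if d(Z_a − Z_b) ≤ M, and *far* otherwise. Define

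$$D=E[\,d(Z_a-Z_b)\,\mathbf 1_{\rm near}\,],\qquad \epsilon=\Pr(\text{far}).$$

The LP pays w_ab(D + Mε) for the edge.

**Lemma 3:** For every edge,

$$\frac1L\sum_tC_t\le\Big(\lambda+1+\frac{4M}{L}\Big)D+(2\lambda q+4M)\,\epsilon$$

(Proof in Appendix B).

Since L > M/2 and 2q ≤ M, the right side is at most (λ + 9)(D + Mε). Properties 1 and 2 now give our main upper bound.

**Theorem 2:** For every truncated convex model, Centered Rounding returns a labeling whose expected energy is at most λ + 9 times the LP optimum. Hence the integrality gap and α both lie in [λ, λ + 9].

## 6. The Chord Expansion Algorithm

For the truncated quadratic, the LP can be avoided. The algorithm of this section takes an interval length L and an even convex function ψ satisfying

$$\rho(x)\le\psi(x)\le\sigma|x|\quad\text{for all integers }x. \tag{1}$$

In each iteration it computes one move for each of the H = h + L − 1 intervals I_t, and adopts the resulting labeling of least energy.

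### 6.1 Graph Construction

Let f be the current labeling. Each variable has ordered states 0, 1, …, L. State 0 keeps the current label, whether or not it lies in I_t. State i ≥ 1 selects the label t + i, and is omitted if there is no such label. Unary potentials are represented exactly. An edge contributes w_ab V(i, j), where, for i, j ≥ 1,

$$V(0,0)=\rho(f(a)-f(b)),\qquad V(i,0)=V(0,i)=M+\psi(i-1),\qquad V(i,j)=\psi(i-j).$$

An energy on ordered states can be minimized by one *st*-MINCUT of polynomial size if each pairwise term satisfies

$$V(i,j)+V(i+1,j+1)\le V(i+1,j)+V(i,j+1) \tag{2}$$

(Schlesinger and Flach, 2006; see also Ishikawa, 2003). Omitting states preserves this condition. The move is the minimizer given by their construction.

### 6.2 Properties of the Graph

**Property 3:** V satisfies (2).

For i, j ≥ 1, this is the convexity of ψ. For i ≥ 1 and j = 0, both sides equal M + ψ(i − 1) + ψ(i), and the case i = 0, j ≥ 1 is symmetric. For i = j = 0, it reads V(0, 0) ≤ 2M.

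**Property 4:** V never underestimates the true pairwise potential, and is exact at (0, 0). Hence a move never increases the energy.

### 6.3 Multiplicative Bounds

Let Q₀ be the unary part of Q(f\*), and let x_ab = |f\*(a) − f\*(b)|.

**Lemma 4:** Define

$$B(x)=\min\{\psi(x)+(\sigma+2M/L)\,x,\ \ 2M+\sigma(L-1)\}.$$

For every δ > 0, Chord Expansion reaches a labeling with

$$Q(f)\le Q_0+\sum_{(a,b)\in\mathcal E}w_{ab}B(x_{ab})+\delta\,Q(f^*)$$

in time polynomial in the input size, L and log(1/δ) (Proof in Appendix C).

Now let d(x) = x² and T = √M. For 0 < k ≤ T, we follow the parabola up to k and then continue along its chord from k to T:

$$\psi_k(x)=\begin{cases}x^2&\text{if }|x|\le k,\\ (T+k)|x|-kT&\text{otherwise.}\end{cases}$$

This function is convex and satisfies (1) with σ = T + k. Maximizing ψ_k(x)/x² also gives

$$\psi_k(x)\le\frac{(T+k)^2}{4kT}\,x^2\le\frac Tk\,x^2. \tag{3}$$

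**Theorem 3:** For the truncated quadratic and every δ > 0, Chord Expansion with ψ = ψ₁ and L = ⌈M⌉ has multiplicative bound √M + 4 + δ. Hence ⌊√M⌋ ≤ α ≤ √M + 4.

**Proof:** Here σ = T + 1, so B(0) = 0 and B(1) ≤ T + 4. For 2 ≤ x ≤ T, we have B(x) ≤ (2σ + 2)x ≤ (T + 2)x². For x > T, we have B(x) ≤ (T + 3)M. Thus B ≤ (T + 4)ρ, and Lemma 4 applies. The lower bound follows from Theorem 1. ∎

When there are few labels, it is better to replace ρ by ψ_k on every edge and minimize the resulting energy with a single cut. The better of the two outputs is asymptotically optimal throughout the transition between these regimes.

**Theorem 4:** For the truncated quadratic, let Λ = h√M/(h + M). For all h and M,

$$\Lambda-2\le\alpha_h\le\Lambda+5\sqrt{\max\{\Lambda,1\}} .$$

The upper bound uses only *st*-MINCUT. In particular, the supremum of α_h over M is (1/2 + o(1))√h.

**Proof:** Put $\gamma=\sqrt{\max\{\Lambda,1\}}$, k = T/γ and L = ⌈M/γ⌉. Write Q(f\*) = Q₀ + Q₁ + Q₂, where Q₁ comes from edges with x_ab ≤ T and Q₂ from the remaining edges. By (1) and (3), the single cut gives energy at most

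$$Q_0+\gamma Q_1+(\sigma h/M)\,Q_2 .$$

By Lemma 4, and up to δQ(f\*), Chord Expansion gives energy at most

$$Q_0+(\sigma+3\gamma)Q_1+(2+\sigma/\gamma)\,Q_2 .$$

Average these bounds with weights 1 − β and β respectively, where β = h/(h + M). We have

$$(1-\beta)\sigma h/M=\beta\sigma=\Lambda(1+1/\gamma)\le\Lambda+\gamma .$$

So the coefficient of Q₁ is at most Λ + 4γ, and that of Q₂ is at most Λ + 2γ + 3. Both are at most Λ + 5γ.

For the lower bound, use Lemmas 1 and 2 with s = ⌈T⌉ and K = ⌊(h − 1)/s⌋ ≥ h/s − 1. The resulting ratio is φ(M/s, K), where φ(x, y) = xy/(x + y). This function is increasing and 1-Lipschitz in y. Since Λ ≤ T,

$$\phi(M/s,K)\ge\phi(M/s,h/s)-1=(T/s)\Lambda-1\ge\Lambda-2 .$$

If K = 0, the same inequality shows that there is nothing to prove. Finally, Λ ≤ √h/2, with equality at M = h. ∎

## 7. The Truncated Linear Metric

For d(x) = |x|, Theorem 1 gives no information, so we need a different instance. We arrange the labels in distant groups, each a row of equally spaced sites, and delete sites from the lists at random.

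When the site chosen by a labeling is deleted, the labeling can move within the group or leave it. If it stays, it pays for a short step and must still pay to leave later. If it leaves, it is penalized by a second family of edges, which slide the deleted position along the row and are cheap for the LP. Balancing these two costs gives the following.

**Lemma 5:** Let s be an integer with M/2 ≤ s < M, and let r = s/M. For every δ > 0, the truncated linear metric has a list instance whose minimum energy is at least

$$\frac{2(2-r)}{1+(1-r)^2}-\delta$$

times a positive upper bound on its LP value (Proof in Appendix D).

The displayed fraction is at least 12/5 exactly when (2r − 1)(3r − 2) ≤ 0. This holds for s = ⌈M/2⌉ whenever M ≥ 2 is an integer. At r = 2 − √2, the fraction equals 1 + √2. Applying Lemma 1, we obtain our last result.

**Theorem 5:** For the truncated linear metric, the integrality gap and α are at least 12/5 for every integer M ≥ 2. As M → ∞, both are at least 1 + √2 − o(1).

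## 8. Concluding Remarks

**Summary.** The best multiplicative bound for a truncated convex model is its steepest chord slope λ, up to an additive 9, and the standard LP relaxation suffices to attain it. For the truncated quadratic, *st*-MINCUT alone attains the optimal leading term for every number of labels. The factor 2 enjoyed by local minima over smooth labelings is out of reach whenever λ > 2, and also for the truncated linear metric with integer M ≥ 2.

**Discussion.** The additive constant 9 has not been optimized, and it dominates when λ is small. In particular, the limiting threshold for the truncated linear metric is located only between 1 + √2 and 2 + √2. We have also not shown that *st*-MINCUT based moves attain λ + O(1) for every model. Finally, the hard instances use general graphs and unary potentials with many separated minima, so they do not preclude better bounds for more structured inputs.

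## Appendix A. Proof of Lemma 1

We follow the reduction of Manokaran et al. (2008), with the decoding argument of Khot et al. (2007). We may assume that the weights and the LP solution are rational.

**Unique Games.** An instance is a bipartite graph with a permutation π_vu of [R] on each edge (v, u). An assignment ξ satisfies the edge if π_vu(ξ(u)) = ξ(v). The conjecture states that for every η > 0 there is an R for which it is NP-hard to distinguish instances of value at least 1 − η from instances of value at most η.

**Noise stability.** Let (Ω, μ) be a finite probability space with full support, and let m ≥ 2 be a perfect square. Draw x from μ^R, and obtain x′ by resampling each coordinate independently with probability 2/m². Let Γ_c(p) be the probability that two standard Gaussians with correlation c both lie below their p-quantile.

We use Theorem 4.4 of Mossel et al. (2010). For every δ > 0 there are k and τ > 0, independent of R, with the following property. If g: Ω^R → [0, 1] has mean p and all its degree-k influences are at most τ, then

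$$E[g(x)g(x')]\le\Gamma_{1-2/m^2}(p)+\delta .$$

Degree-k influences are convex in g, are at most 1, and sum to at most k.

As in Kindler and O'Donnell (2012), rotate a Gaussian into an independent one in m steps of angle π/(2m). Each step has correlation at least 1 − 2/m², so a union bound gives $p(1-p)\le m\,(p-\Gamma_{1-2/m^2}(p))$. Every g as above therefore satisfies

$$p(1-p)\le m\,\big(p-E[g(x)g(x')]\big)+m\delta. \tag{4}$$

We choose k and τ to work for all the distributions μ_a.

**Construction.** Let Ω_a be the support of μ_a. Create a variable (u, a, x) for every right vertex u, original variable a and x ∈ Ω_a^R. Its unary potential is 0 on S_a and A elsewhere.

Given a labeling Y, let Y_va(x) be the random label of (u, a, x∘π_vu), where u is a random neighbor of v, drawn afresh at each occurrence. Choose the edge weights so that the pairwise energy is

$$\sum_{(a,b)}w_{ab}\,E\,\rho\big(Y_{va}(x)-Y_{vb}(y)\big)+m^{3/2}\sum_aE\,\rho\big(Y_{va}(x)-Y_{va}(x')\big). \tag{5}$$

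Here v is the left end of a random edge. In the first sum (x, y) is drawn from μ_ab^R, and in the second (x, x′) is the noisy pair for μ_a. The instance has polynomial size.

**Completeness.** Suppose ξ has value at least 1 − η, and label (u, a, x) by x_ξ(u). This respects the lists. With probability at least 1 − 2η, both labels in a term of (5) read coordinate ξ(v). The energy is therefore at most B + O(m^{−1/2}) + O(ηm^{3/2}), with constants depending only on the list instance and the model.

**Soundness.** Suppose the game has value at most η and Y has energy below A. Then Y respects the lists. Since ρ ≥ 1 away from zero,

$$\Pr(Y_{va}(x)\ne Y_{va}(x'))\le A\,m^{-3/2}. \tag{6}$$

Fix a and a label l. Let g_u(x) indicate that (u, a, x) has label l, and let g_v(x) = E_u g_u(x∘π_vu). Call v *bad* if g_v has a coordinate i with degree-k influence above τ.

By convexity, for at least a τ/2 fraction of the neighbors u of such a v, coordinate π_vu⁻¹(i) has influence at least τ/2 on g_u. Each g_u has at most 2k/τ coordinates of such influence. Assign i to v, and assign to each u a random one of those coordinates. This satisfies an expected fraction at least Pr(v is bad)·τ²/(4k) of the edges. Hence Pr(v is bad) ≤ 4kη/τ².

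Apply (4) to g_v for the other v, sum over l and use (6). For independent x and x″ drawn from μ_a^R, this gives

$$\Pr(Y_{va}(x)\ne Y_{va}(x''))\le\zeta:=A\,m^{-1/2}+h\,(m\delta+4k\eta/\tau^2).$$

Now draw v, and set f(a) = Y_va(x_a) with independent x_a drawn from μ_a^R. This labeling respects the original lists, so its energy is at least A. Each label in the first sum of (5) differs from the corresponding label of f with probability at most ζ. The energy of Y is thus at least A − 2ζM∑w_ab.

Choosing m large, then δ small, then η small makes all the error terms arbitrarily small. ∎

## Appendix B. Proof of Lemma 3

Write z₊ = max{z, 0}. Define the flows across the gap between x and x + 1 by

$$\begin{aligned}
u^+(x)&=\Pr(\text{near},\,Z_a\le x<Z_b),\qquad u^-(x)=\Pr(\text{near},\,Z_b\le x<Z_a),\\
u^{\rm far}(x)&=\Pr(\text{far},\,Z_a\le x)-\Pr(\text{far},\,Z_b\le x).
\end{aligned}$$

Then F_a − F_b = u⁺ − u⁻ + u^far. Let u = u⁺ + u⁻. Since d(z) ≥ |z|, we have ∑_x u(x) ≤ D.

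Fix t, and set

$$W_t=\sum_{x\in J_t}u(x),\qquad \beta=\frac1q\sum_{x\in J_t}\big(u^+(x)-u^-(x)\big),\qquad e(x)=u^{\rm far}(x)-\frac1q\sum_{y\in J_t}u^{\rm far}(y),$$

$$\epsilon_t=\Pr(\text{far},Z_a\in I_t)+\Pr(\text{far},Z_b\in I_t).$$

The function u^far varies by at most ε_t on {t, …, t + L}, so |e(x)| ≤ ε_t on that set. Moreover, e sums to zero on J_t, and

$$G_a(x)-G_b(x)=u^+(x)-u^-(x)+e(x)-\beta. \tag{7}$$

Let c₀ = 1, and let c_k = d(k + 1) − 2d(k) + d(k − 1) ≥ 0 for k ≥ 1. For all integers i and j,

$$d((j-i)_+)=\sum_{x\le y}c_{y-x}\,\mathbf 1[i\le x,\ j>y]. \tag{8}$$

If i, j ∈ I_t, only x, y ∈ J_t contribute. Define

$$D_t=\sum_{x\le y;\ x,y\in J_t}c_{y-x}\big[\Pr(\text{near},Z_a\le x,Z_b>y)+\Pr(\text{near},Z_b\le x,Z_a>y)\big].$$

Each integer lies in at most q of the sets J_t, and each label lies in L of the intervals I_t. Hence

$$\sum_tD_t\le qD,\qquad\sum_tW_t\le qD,\qquad\sum_t\epsilon_t=2L\epsilon. \tag{9}$$

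**Both variables receive offers.** We claim that these values of τ contribute at most

$$D_t+\lambda W_t+\lambda q\epsilon_t \tag{10}$$

to C_t. By exchanging a and b if necessary, assume β ≥ 0. For x, y ∈ J_t, the set of τ with X_a ≤ x and X_b > y has length at most (G_a(x) − G_b(y))₊. The same holds with a and b exchanged.

*Case I: β ≥ ε_t.* For x ≤ y in J_t, we have

$$F_a(x)-F_b(y)\le\Pr(\text{near},Z_a\le x,Z_b>y)+u^{\rm far}(x).$$

Subtracting the averages and using e(x) ≤ β gives

$$G_a(x)-G_b(y)\le\Pr(\text{near},Z_a\le x,Z_b>y).$$

By (8) and ρ ≤ d, the offers with X_b > X_a contribute at most D_t.

For the offers with X_b < X_a, we use ρ(z) ≤ λ|z|. By (7) and β − e(x) ≥ 0, they contribute at most

$$\lambda\sum_{x\in J_t}(G_b(x)-G_a(x))_+\le\lambda\sum_{x\in J_t}\big(u^-(x)+\beta-e(x)\big)=\lambda\sum_{x\in J_t}u^+(x)\le\lambda W_t .$$

*Case II: 0 ≤ β < ε_t.* Using ρ(z) ≤ λ|z| in both directions, the contribution is at most

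$$\lambda\sum_{x\in J_t}|G_a(x)-G_b(x)|\le\lambda W_t+\lambda\sum_{x\in J_t}|e(x)-\beta| .$$

The last sum is a convex function of β and equals qε_t at β = ±ε_t. It is therefore at most qε_t. This proves (10).

**Exactly one variable receives an offer.** These values of τ form the symmetric difference of (G_a(t), G_a(t + L)] and (G_b(t), G_b(t + L)]. By (7) and |β| ≤ W_t/q, its length is at most

$$u(t)+u(t+L)+2W_t/q+2\epsilon_t .$$

These lengths sum over t to at most 4D + 4Lε. Combining this with (9) and (10), we get

$$\sum_tC_t\le(1+\lambda)qD+2\lambda qL\epsilon+4MD+4ML\epsilon .$$

Dividing by L > q proves the Lemma. ∎

## Appendix C. Proof of Lemma 4

For each I_t, consider the move that gives label f\*(a) to every variable with f\*(a) ∈ I_t, and puts all other variables in state 0. Let R_t be its cost in the graph of Section 6.1. By Property 4, the move computed for I_t has energy at most R_t.

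Consider the sum of R_t − Q(f) over all t. Each term of Q(f) is removed at least L times, and each unary term of Q(f\*) is added exactly L times. For an edge, write x = x_ab and m = min{x, L}. The terms added for this edge, per unit weight, are as follows.

- In L − m intervals, both endpoints move, at cost ψ(m).
- In m intervals, only the endpoint with the larger optimal label moves. Its states are 1, …, m.
- In m intervals, only the other endpoint moves. Its states are L − m + 1, …, L.

Since V(i, 0) ≤ M + σ(i − 1), their total is at most

$$(L-m)\psi(m)+2mM+\sigma m(L-1).$$

This is at most L[ψ(x) + (σ + 2M/L)x]. It is also at most 2LM + σm(2L − 1 − m), and m(2L − 1 − m) ≤ L(L − 1) for integers m. The total is thus at most LB(x).

Put Q̂ = Q₀ + ∑w_ab B(x_ab). We have shown that ∑_t(R_t − Q(f)) ≤ L(Q̂ − Q(f)). The best move f′ therefore satisfies

$$Q(f')-\hat Q\le(1-L/H)\,(Q(f)-\hat Q).$$

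As L/H ≥ 1/h, any positive excess over Q̂ at least halves every h iterations. After polynomially many iterations, it is below min{δ, 1} times the smallest positive value of any term of the energy. If Q(f\*) > 0, the excess is then at most δQ(f\*). If Q(f\*) = 0, then Q̂ = 0, and so Q(f) = 0. ∎

## Appendix D. Proof of Lemma 5

We measure distances in units of M and denote them by Δ. A *group* is a row of n labels, called sites 1, …, n, spaced s apart. Different groups are at least M apart. Thus adjacent sites of a group have distance r, and all other distinct labels in use have distance 1. Put

$$\kappa=\frac r{1-r}\ge1,\qquad\omega_j=(j/n)^\kappa .$$

Then r(1 + κ) = κ, and Bernoulli's inequality gives ω_j − ω_{j−1} ≤ κω_j/j. For y ∈ S ⊆ [n], let y⁺ be the cyclic successor of y in S.

**An inequality for one group.** Let g assign to every S ⊆ [n] an element of S or the symbol ⊥, which has distance 1 from every site. Call S *alive* if g(S) ≠ ⊥. For |S| = j ≥ 1, define

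$$c(S)=\frac{\omega_j}{j}\sum_{y\in S}\Big[\mathbf 1_{S\text{ alive}}\,\Delta\big(g(S),g(S-y)\big)+\frac\kappa2\,\Delta\big(g(S-y),g(S-y^+)\big)\Big].$$

Let c_j be the average of c(S) over the sets of size j, and let C(g) = ∑_j c_j. Let p_j(g) be the fraction of the sets of size j that are alive. We claim that

$$C(g)\ge\omega_j\,p_j(g)\quad\text{for every }j. \tag{11}$$

Take an alive S of size j, and let z be the fraction of the sets S − y that are alive. Those that are not alive contribute ω_j(1 − z) to c(S) through the first term. When z > 0, there is a further contribution of at least κω_j/j:

- If 0 < z < 1, the cyclic sequence g(S − y) passes between a site and ⊥ at least twice. This contributes κω_j/j.
- If z = 1, deleting y = g(S) contributes at least rω_j/j. The cyclic sequence is not constant, since g(S − y) ∈ S − y for every y. So it changes at least twice, contributing at least κrω_j/j. These amounts add up to κω_j/j.

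In all cases c(S) ≥ ω_j − ω_{j−1}z. Averaging, and using c(S) ≥ 0 for the sets that are not alive, gives c_j ≥ ω_j p_j(g) − ω_{j−1} p_{j−1}(g). Summing over the sizes up to j proves (11).

**The instance.** Let m be large, and take nm + m² groups. A variable is a tuple A = (A_i) of subsets of [n], one per group, with exactly m sets of each size 0, …, n − 1 and m² sets of size n. Its list consists of the sites of A_i in each group i. All lists have the same size N ≥ nm².

For each j = 1, …, n, there are two families of edges. The weight of a family is spread according to the distribution described.

- *Transfers*, of total weight m²ω_j/2. Choose uniformly a variable A, a donor group i with |A_i| = j, a receiver group b with |A_b| = j − 1, a site y ∈ A_i and a site z ∉ A_b. Join A to the variable A′ obtained by deleting y from A_i and adding z to A_b.
- *Slides*, of total weight m²κω_j/2. Choose uniformly a variable A and a group i with |A_i| = j − 1. Independently choose a uniform S of size j and a uniform y ∈ S. Join the two variables obtained by replacing A_i with S − y and with S − y⁺.

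Permuting the groups, and the sites within each group, acts transitively on the transfers of level j. We use this symmetry only to identify distributions; it need not preserve distances.

**The LP value.** Give each variable the uniform distribution on its list. A transfer costs at most 1/N. A slide costs at most Δ(y, y⁺)/N, and y⁺ = y + 1 with probability (j − 1)/n. Since κ(1 − r) = r, the LP value is at most

$$\frac1{2n}\sum_{j=1}^n\omega_j\Big(1+\kappa-r\,\frac{j-1}n\Big).$$

As n → ∞, this tends to

$$\frac12\Big(1-\frac r{\kappa+2}\Big)=\frac{1+(1-r)^2}{2(2-r)} .$$

It remains to show that, for fixed n, every labeling has energy at least 1 − O(m^{−1/2}). Let f respect the lists and satisfy Q(f) ≤ 1. Constants below may depend on n and r. We write f(A) ∈ i when the label f(A) lies in group i.

**Reduction to one group.** Choose uniformly a variable A and a group i with A_i = [n]. For each k = 1, …, n, choose uniformly a group b_k whose set has size k − 1, and a site z_k outside that set. For S ⊆ [n], obtain Φ(S) from A by replacing A_i with S and adding z_k to group b_k for every k > |S|. The number of sets of each size is unchanged, so Φ(S) is a variable. Let g(S) = f(Φ(S)) if this label lies in group i, and g(S) = ⊥ otherwise.

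For uniform S of size j and uniform y ∈ S, the pair (Φ(S), Φ(S − y)) is a random transfer of level j with donor i. Likewise, (Φ(S − y), Φ(S − y⁺)) is a random slide. For a random transfer of level j, define

$$p_j=\Pr(f(A)\in i),\quad \beta_j=\Pr(f(A)\in i,\ f(A')\in b),\quad \Delta_j=E\,\Delta(f(A),f(A')).$$

Note that p_j = E p_j(g). Reversing a transfer preserves its distribution and exchanges donor and receiver. Therefore

$$2\,E\big[\mathbf 1_{f(A)\in i}\,\Delta(f(A),f(A'))\big]\le\Delta_j+\beta_j .$$

Distances between values of g are at most the corresponding distances under f. With (11), this gives, for every j,

$$m^2\omega_jp_j\le m^2E\,C(g)\le Q(f)+\frac{m^2}2\sum_k\omega_k\beta_k. \tag{12}$$

Since Q(f) ≤ 1, we have β_k ≤ Δ_k = O(m⁻²). Then (12) gives p_j = O(m⁻²). The label f(A) lies in exactly one group, so

$$m^2p_n=1-m\sum_{j=1}^{n-1}p_j=1-O(1/m).$$

By (12) with j = n, it suffices to prove β_j = O(m^{−5/2}) for every j.

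**The label rarely passes from donor to receiver.** Given (A, i, y), draw two independent receivers (b, z) and (b′, z′), producing A′ and A″. By the Cauchy–Schwarz inequality,

$$\beta_j^2\le p_j\Pr\big(f(A)\in i,\ f(A')\in b,\ f(A'')\in b'\big). \tag{13}$$

The case b = b′ contributes at most p_j/m to the probability in (13).

Now condition on b ≠ b′. Choose uniformly a second donor i′ ≠ i with a set of size j in A, and a site y′ in that set. Let A\* be obtained from A by making both deletions and both additions. On the event in (13), f(A′) ≠ f(A″), so one of these labels differs from f(A\*). By symmetry, the event has conditional probability at most

$$2\Pr\big(f(A')\in b,\ f(A')\ne f(A^*)\big).$$

The pair (A′, A\*) is a random transfer of level j, so its labels differ with probability at most Δ_j/r. Given this pair, b is uniform among the groups other than i′ whose sets have size j in A′. There are at least m − 1 of these. Hence

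$$\beta_j^2\le p_j\Big(\frac{p_j}m+\frac{2\Delta_j}{r(m-1)}\Big)=O(m^{-5}).$$

Thus Q(f) ≥ 1 − O(m^{−1/2}). Taking n large and then m large proves the Lemma. ∎
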